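# Good Metrics for Nearest Neighbor Policy Search in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

Evolutionary Random Policy Search (ERPS) refines its best policy by sampling actions that are close, in some metric, to the ones it currently uses. We ask whether the metric can always be chosen so that this local search has no suboptimal resting point. Placing the optimal actions next to all the others does so trivially. We therefore measure a metric by its *degree*, which bounds both the number of neighbors of an action and the number of actions that have it as a neighbor. We consider discounted Markov decision processes (MDPs) with $d$ states and $N$ actions in which distinct policies have distinct value functions. The degree needed in the worst case is $N^{o(1)}$ exactly when $d=o(\log N)$, and $N^{1-o(1)}$ exactly when $d\ge(1-o(1))\log_2N$. Its logarithm is $\Theta\big(d\log(2\log_2N/d)\big)$ whenever $(\log_2N)^c\le d\le\log_2N$ for a fixed $c>0$. For fixed $d$ there is a metric of polylogarithmic degree under which ERPS, with any fixed positive exploitation probability, finds the optimal policy in polylogarithmically many expected iterations. This metric depends on the MDP, and we do not give an efficient way to find it. It cannot in general be one-dimensional: some three-state MDPs need a search range of order at least $N^{1/10}$ under every ordering of the actions.

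Keywords: Markov decision process (MDP), evolutionary random policy search (ERPS), local search, nearest neighbors, navigable graphs.

## 1 Introduction

When an MDP has few states and many actions, even one step of policy improvement is expensive. The ERPS algorithm of Hu et al. (2005) avoids enumerating the actions. It keeps an elite policy and tries to improve it with sampled actions, some drawn from the whole action space and some from among the nearest neighbors of the elite's own actions. Global sampling supplies the convergence guarantee, while the speed observed in their experiments comes largely from the local step. Used alone, the local step can stop at a suboptimal policy, and whether it does depends on the metric. Hu et al. (Remark 3) assert that a good metric always exists, even if it is unknown in advance.

This paper asks to what extent that is true. Read literally, it holds for an uninteresting reason: one can declare the optimal actions to be everybody's nearest neighbors. Such a metric simply announces the solution, and no low-dimensional Euclidean metric has hubs of this kind. The real question is whether a good metric exists *without hubs*.

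The answer depends on how the number of states $d$ compares with the logarithm of the number of actions $N$. Assume that distinct policies have distinct value functions. If $d=o(\log N)$, every MDP has a good metric of degree $N^{o(1)}$, whatever its costs, transitions and discount factor. If $d\ge\log_2N+1$, there are MDPs in which every good metric makes an optimal action a neighbor of at least $N/(2\log_2N)$ actions. Over most of the range in between, we determine the logarithm of the required degree up to a constant factor.

We briefly review related work. Results on local optimality in MDPs take the geometry of the policy space as given. Scherrer and Geist (2013) bound the loss of local optima in convex policy classes, and Müller and Montúfar (2022) construct improving paths through randomized policies. Bhandari and Russo (2024) exclude suboptimal stationary points under conditions that include their absence from the one-step problems. That route is closed here: with three states, removing the local minima of all one-step problems can already require degree $N$ (Remark 5). Dai and Zhang (2026) analyze sampling from a fixed action distribution, which corresponds to the global step of ERPS.

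Outside MDPs, Savage et al. (1976) study neighborhoods that must work for all cost vectors at once. Closer to our question are navigable graphs. Diwan et al. (2024) show that any $N$ points carry a graph of average degree $O(\sqrt{N\log N})$ on which greedy search finds each of the $N$ points. A state of an MDP may face far more than $N$ different objectives, and these depend on the choices made at the other states. We know of no earlier bound for our problem other than the trivial one, $N$.

Several of our tools are borrowed. Lemma 1 is an MDP version of the "milestones" used for random pivoting on two-dimensional grids by Gärtner et al. (2001) and Milatz (2017); see also Gärtner et al. (2008). Splitting a set of tuples according to the frequencies of their coordinates is in the spirit of Alon et al. (2007). Section 5.2 uses polynomial hashing and the usual lifting to a paraboloid.

Section 2 gives the problem setting. Section 3 constructs the metric, and Section 4 analyzes ERPS under it. Section 5 proves the lower bounds and locates the thresholds. Section 6 treats ordered action spaces, and Section 7 lists open questions.

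## 2 Problem Setting

We consider a discounted cost MDP $(X,A,P,R,\alpha)$ with $|X|=d$, $|A|=N\ge2$ and a fixed $\alpha\in(0,1)$. Policies are stationary and deterministic, $J^\pi$ is the value function of $\pi$, and $J^*$ is the optimal value function. Vector inequalities are componentwise, $\log$ is to base 2, and $[L]=\{1,\dots,L\}$. For $v\in\mathbb R^X$ put

$$Q^v(x,a)=R(x,a)+\alpha\sum_yP_{x,y}(a)v(y).$$

An action $b$ is *improving* for $\pi$ at $x$ if $Q^{J^\pi}(x,b)<J^\pi(x)$, and *worse* if the opposite strict inequality holds. We use the following standard facts (Puterman 1994).

- If $Q^v(x,\pi(x))\le v(x)$ for all $x$, then $J^\pi\le v$. The same holds with both inequalities reversed.
- Switching to an improving action raises no component of $J^\pi$.
- A policy is optimal if and only if it has no improving action.

The MDP is *nondegenerate* if distinct policies have distinct value functions. It then has a unique optimal policy $\pi^*$. For $\pi\ne\sigma$, the difference $J^\pi-J^\sigma$ is a nonzero linear function of the costs, so almost all costs give a nondegenerate MDP.

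A *neighborhood system* assigns to each state $x$ and action $a$ a set $\mathcal N_x(a)\subseteq A$ containing $a$. Its *degree* is the least $\Delta$ such that, at every state, each of these sets has at most $\Delta$ elements and each action lies in at most $\Delta$ of them. A metric on $A$ and a search range $r$ define the system in which $\mathcal N_x(a)$ consists of the $r$ actions closest to $a$, counting $a$ itself.

A policy $\pi$ is *locally optimal* if, at every state $x$, the set $\mathcal N_x(\pi(x))$ contains no improving action. A *trap* is a locally optimal policy that is not optimal. A system, or a metric with its search range, is *good* if it has no traps. Define

$$\Delta^*(d,N)=\max_{\text{nondegenerate MDPs}}\ \ \min_{\text{good systems}}\ \text{degree}.$$

All our bounds on $\Delta^*$ hold for every $\alpha$. The upper bounds use one metric for all states. The lower bounds allow arbitrary state-dependent systems.

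We need two properties of ERPS.

1. Each population consists of the previous elite $\pi$ and $n-1\ge1$ new policies. Independently at each state, a new policy takes a uniform action from $\mathcal N_x(\pi(x))$ with probability $q_0$, and a globally sampled action otherwise.
2. The next elite uses only actions occurring in the population, and its value function is at most that of every member (Hu et al. 2005, Theorem 1).

A trap is optimal in the MDP restricted to its neighborhoods. So in a nondegenerate MDP, ERPS with $q_0=1$ never leaves a trap.

**Remark 1:** Without control of the degree, the question is trivial. Call the actions used by $\pi^*$ hubs, and set distances to $1$, $3/2$ or $2$ according as a pair contains two, one or no hubs. This metric is good with $r=d+1$. By contrast, for distinct points of Euclidean $\mathbb R^k$ the degree is at most $5^kr$, by Stone's cone lemma (Devroye et al. 1996, Chapters 5 and 11).

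**Remark 2:** Some assumption on ties is necessary. With one state and $N-1$ equally bad suboptimal actions, a good system has degree $N$.

## 3 Construction of a Good Metric

Figure 1 builds a graph $\mathcal G$ on $A$, together with a list of vectors called *milestones*. The subsections below explain its steps.

> **Initialization:** Choose an integer $L\ge2$ with $m:=L^d\le N$. Put $K=\lceil(N/m)^{1/L}\rceil$, $D=Km$ and $\delta=1/(4dD)$. Let $S$ be the set of all non-optimal policies, and let $\mathcal G$ have no edges.
>
> **Repeat while $|S|>4m$:**
>
> - **Classes.** The *weight* of $a$ at $x$ is the number of $\pi\in S$ with $\pi(x)=a$. At each state, sort the actions by decreasing weight. Let $C_x^1$ consist of the first $D$ positions, and let $C_x^j$ consist of the positions in $(DK^{j-2},DK^{j-1}]$ for $2\le j\le L$. The *type* of $\pi$ is the vector $t\in[L]^X$ with $\pi(x)\in C_x^{t_x}$ for all $x$.
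> - **Milestones.** For each type $t$ with nonempty classes, find $v^t$ such that, for all $x$, $v^t(x)$ is the $\lceil\delta|C_x^{t_x}|\rceil$-th smallest of the numbers $Q^{v^t}(x,a)$, $a\in C_x^{t_x}$.
> - **Links.** For each such $t$ and each $x$, add edges so that every action of $C_x^{t_x}$ equals or is adjacent to a member of $G_x^t=\{b\in C_x^{t_x}:Q^{v^t}(x,b)\le v^t(x)\}$.
> - **Deletion.** Remove from $S$ each $\pi$ with $J^\pi\not\le v^t$, where $t$ is the type of $\pi$.
>
> **Termination:** Add the milestone $J^*$. Join $\pi(x)$ to $\pi^*(x)$ for every $\pi\in S$ and every $x$ at which they differ.

Figure 1: Construction of the neighbor graph

The classes cover $A$ because $DK^{L-1}=mK^L\ge N$. The vector $v^t$ exists because an order statistic of $\alpha$-Lipschitz functions is $\alpha$-Lipschitz in the maximum norm, so its defining map is a contraction.

### 3.1 Milestones

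A vector $v$ *serves* a policy $\pi$ if $J^\pi\not\le v$ and there is a policy $\sigma$ with

$$\sigma(x)\in\mathcal N_x(\pi(x))\quad\text{and}\quad Q^v(x,\sigma(x))\le v(x)\qquad\forall x\in X.\tag{1}$$

Such a $\sigma$ satisfies $J^\sigma\le v$.

**Lemma 1** *Suppose that $Q^v(x,\sigma(x))\le v(x)$ for all $x$, and that $J^\pi\not\le v$. Then $\sigma(x)$ is improving for $\pi$ at some state $x$. In particular, a policy that is served is not locally optimal.*

**Proof:** Let $x$ maximize $J^\pi-v$, and let $g>0$ be the maximum. Then

$$Q^{J^\pi}(x,\sigma(x))\le Q^v(x,\sigma(x))+\alpha g<v(x)+g=J^\pi(x).\qquad\blacksquare$$

### 3.2 Classes

The next lemma says that few policies can lie below the milestone of their own type. Sorting by weight ensures that a small fraction of a class carries little weight.

**Lemma 2** *In a nondegenerate MDP, each round of Figure 1 removes at least half of $S$.*

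**Proof:** Put $B_x^t=\{a\in C_x^{t_x}:Q^{v^t}(x,a)<v^t(x)\}$. By the definition of $v^t$,

$$|B_x^t|<\delta|C_x^{t_x}|\le|G_x^t|.\tag{2}$$

If $t_x=1$, then $\delta|C_x^1|<1$ and $B_x^t$ is empty. If $t_x=j\ge2$, then $|B_x^t|<K^{j-1}/(4d)$. The action in position $i$ has weight at most $|S|/i$, so each action of $C_x^j$ has weight at most $|S|/(DK^{j-2})$. In both cases, the total weight of $B_x^t$ is at most

$$\frac{K|S|}{4dD}=\frac{|S|}{4dm}.$$

Sum over the $d$ states and the at most $m$ types. At most $|S|/4$ policies of $S$ use, at some state $x$, an action of $B_x^t$ for their own type $t$.

Any other policy $\pi\in S$ of type $t$ has $Q^{v^t}(x,\pi(x))\ge v^t(x)$ for all $x$, and hence $J^\pi\ge v^t$. It is therefore removed unless $J^\pi=v^t$. By nondegeneracy, this happens for at most one policy of each type. So at most $|S|/4+m\le|S|/2$ policies remain. ∎

### 3.3 Links

There are many types, but one sparse graph on each class handles all of them.

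**Theorem 1** *Let the MDP be nondegenerate, and let $L\ge2$ be an integer with $L^d\le N$. There are a metric on $A$ and a search range*

$$r\le36\,d^3(\log N)^2\,N^{1/L}L^{d(1-1/L)}$$

*whose neighborhood system is good and has degree at most $3r$. Moreover, there is a list of $T\le dL^d\log N$ vectors such that every non-optimal policy is served by one of them.*

**Proof:** By Lemma 2, and since initially $|S|<N^d$, there are at most $d\log N-1$ rounds. Each contributes at most $m$ milestones and the termination step contributes one, which gives the bound on $T$.

To carry out the link step, fix a state $x$ and a nonempty class $C$, and identify $C$ with a cyclic group. Draw $s=\lfloor9dD\ln N\rfloor$ independent uniform elements $g_1,\dots,g_s$ of this group, and join each $a$ to $a+g_1,\dots,a+g_s$, omitting loops. Fix $a\in C$ and a type $t$ with $C_x^{t_x}=C$. By (2), the probability that no $a+g_i$ lies in $G_x^t$ is at most

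$$(1-\delta)^s\le e^{-\delta s}<N^{-2},$$

since $s>8dD\ln N$. There are at most $Nm\le N^2$ pairs $(a,t)$, so some choice of $g_1,\dots,g_s$ works for all of them.

The classes at one state are disjoint, so a round raises each vertex degree by at most $2sd$. The termination step raises it by at most $4md$. If $\Delta_0$ is the maximum degree of the final graph, then

$$\Delta_0+1\le2sd\cdot d\log N+4md+1\le18\,d^3D(\log N)^2.$$

Take $r=\Delta_0+1$. The stated bound follows from $D\le2m(N/m)^{1/L}$.

Label the actions by $\mathbb Z_N$, with cyclic distance $|a-b|$. For $a\neq b$, let $\rho(a,b)=1$ if $a$ and $b$ are adjacent in $\mathcal G$, and $\rho(a,b)=1+|a-b|/N$ otherwise. All nonzero distances lie in $[1,2]$, so $\rho$ is a metric.

The $r$ actions closest to $a$ include $a$ and all its neighbors in $\mathcal G$. Any other action $b$ among them has $|a-b|<r$, since otherwise $a,a+1,\dots,a+r-1$ would all be strictly closer. So each action lies in at most $3r$ neighborhoods, however ties are broken.

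A policy removed in some round is served by the milestone of its type in that round. A policy left at termination is served by $J^*$. By Lemma 1, there are no traps. ∎

**Remark 3:** The construction enumerates all policies, so Theorem 1 is an existence result. It uses only that each $Q^v(x,a)$ is monotone and $\alpha$-Lipschitz in $v$.

## 4 Convergence of ERPS

The absence of traps does not by itself make local search fast. Here the milestones also bound the running time.

**Theorem 2** *Under the assumptions of Theorem 1, use its metric and search range.*

1. *From every policy, $\pi^*$ can be reached by at most $dT$ improving switches, each replacing one action by a neighbor.*
2. *For any $q_0\in(0,1]$, population size $n\ge2$ and initial population, the expected number of further ERPS iterations needed for the first elite policy to become $\pi^*$ is at most $T(r/q_0)^d$.*

**Proof:** Say that a milestone $v$ is *passed* once the current value function is at most $v$. Values never increase, so a passed milestone stays passed. Let the current policy $\pi$ be non-optimal. Take a milestone $v$ that serves it, which is not yet passed, and take $\sigma$ as in (1).

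For part 1, as long as $v$ is not passed, Lemma 1 gives a state $x$ at which $\sigma(x)$ improves the current policy. The current action there is not $\sigma(x)$, so it is still $\pi(x)$, and we switch it to its neighbor $\sigma(x)$. After at most $d$ switches, $v$ is passed. This can be repeated at most $T$ times.

For part 2, the first new policy of the next population equals $\sigma$ with probability at least $(q_0/r)^d$. In that case the next elite has value at most $J^\sigma\le v$. So, conditionally on the past, each iteration with a non-optimal elite passes a new milestone with probability at least $(q_0/r)^d$. There are only $T$ milestones. ∎

Taking $L=\lceil\log N\rceil$, which is admissible for large $N$, gives the following.

**Corollary 1** *Fix $d$ and $q_0>0$. Every nondegenerate MDP with $d$ states has a good metric of degree $O((\log N)^{d+2})$ under which ERPS finds $\pi^*$ in $O((\log N)^{(d+1)(d+2)})$ expected iterations. The implied constants do not depend on $P$, $R$ or $\alpha$.*

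**Remark 4:** With $q_0=0$ and uniform sampling, at least $N/(n-1)$ expected iterations are needed whenever some optimal action is missing from the initial population at its state.

## 5 Lower Bounds

Our examples are easiest to describe through affine functions with small coefficients of either sign. Let $Y\subset X$ with $|Y|\le d-1$. At each $x\in Y$, list at most $N$ actions, and give each a function

$$f_{x,a}(u)=c_{x,a}+\sum_{y\in Y}\beta_{x,a}(y)u(y),\qquad\sum_y|\beta_{x,a}(y)|\le\alpha/d.$$

For a choice $\pi$ of listed actions on $Y$, let $u^\pi$ be the unique solution of $u(x)=f_{x,\pi(x)}(u)$, $x\in Y$.

**Lemma 3** *There is a nondegenerate MDP with $d$ states, $N$ actions and nonnegative costs in which each such $\pi$ extends to a policy with the following properties. A listed action $b$ at $x\in Y$ is improving if $f_{x,b}(u^\pi)<u^\pi(x)$, and worse if $f_{x,b}(u^\pi)>u^\pi(x)$. All unlisted actions on $Y$, and all alternative actions outside $Y$, are worse.*

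**Proof:** At each state outside $Y$, list one action with $f=0$, and extend $u^\pi$ by zero. Fix a state $o\notin Y$. A listed action gets cost $c_{x,a}$. Its transition law is the uniform law on $X$, with $\beta_{x,a}(y)/\alpha$ added at each $y\in Y$ and the sum of these amounts subtracted at $o$. An unlisted action gets the uniform law and a large cost $M$.

Write $u=u^\pi$ and $\kappa=\frac{\alpha}{(1-\alpha)d}\sum_yu(y)$. Substitution gives $Q^{u+\kappa}(x,a)=f_{x,a}(u)+\kappa$ for listed actions, and $M+\kappa$ for unlisted ones. Hence $J^\pi=u+\kappa$, and the asserted strict inequalities hold for large $M$. Adding a common constant to all costs makes them positive and preserves these finitely many inequalities. A small generic perturbation of the costs also preserves them, and gives nondegeneracy. ∎

**Remark 5:** Take $d=3$ and $Y=\{1,2\}$. At state 2, list actions $j\in[N-1]$ with $f=j$. At state 1, list an action $*$ with $f=0$, and actions $b\in[N-1]$ with $f=1+\varepsilon(b^2-2bu(2))$ for a small $\varepsilon>0$. When both states play $j$, the only improving action at state 1 is $*$. Removing the spurious local minima of all one-step problems thus requires degree $N$. Theorem 1 does better because it lets a state be stuck whenever some other state can move.

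### 5.1 Two Cost Levels

**Theorem 3** *For every integer $p$ with $1\le p\le\min\{d-1,\log N\}$, we have $\Delta^*(d,N)\ge2^p/p$.*

**Proof:** Let $Y=[p]$. At state $x$, list an action $*$ with $f=0$, and an action for each $b\in\{0,1\}^{Y\setminus\{x\}}$ with

$$f_{x,b}(u)=1+\varepsilon\sum_{y\ne x}\big[b_y(1-u(y))+(1-b_y)u(y)\big],\qquad\varepsilon=\frac{\alpha}{dp}.$$

This uses $2^{p-1}+1\le N$ actions. Apply Lemma 3.

For $t\in\{0,1\}^Y$, let $t_{-x}$ denote $t$ without its coordinate $x$. Let $\pi_t$ play $*$ where $t_x=0$ and $t_{-x}$ where $t_x=1$. At $u=t$, the sum above is the Hamming distance between $b$ and $t_{-x}$. It follows that $u^{\pi_t}=t$, and that the only improving actions for $\pi_t$ are the actions $*$ at states with $t_x=1$.

In a good system, every $t\ne0$ therefore has a state $x$ with $t_x=1$ and $*\in\mathcal N_x(t_{-x})$. The pair $(x,t_{-x})$ determines $t$. So at some state, $*$ lies in the neighborhoods of at least $(2^p-1)/p$ other actions, as well as in its own. ∎

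**Remark 6:** In this example $\pi_0$ is optimal, so the forced hub is an optimal action. For $d\ge\log N+1$, taking $p=\lfloor\log N\rfloor$ shows that it lies in at least $N/(2\log N)$ neighborhoods. By Remark 1, a good Euclidean metric in dimension $k$ then needs search range $r\ge N/(2\cdot5^k\log N)$.

### 5.2 Many Cost Levels

Theorem 3 gives growth like $2^d$, whereas Theorem 1 allows roughly $L^d$. We now show that the base does grow with $L$. The construction has $L$ cost levels, each much larger than all the better ones together, so that few actions can have a neighbor on a better level. Within a level, hashing prevents any short list of neighbors from being useful.

**Theorem 4** *Let $L\ge2$ and $p\ge1$ be integers with $d\ge p+3L^2$ and $N\ge L^{pL}$. Then*

$$\Delta^*(d,N)\ge\frac{L^{(p-5)/3}}{24p^2}.$$

**Proof:** Put $m=L^{p-1}$ and $Z=(m/(8pL))^{1/3}$. It suffices to show that $\Delta^*\ge Z/(8p(L+1))$. This is trivial if $Z<2$. Otherwise choose a prime $q\in(Z/2,Z]$. We construct an MDP in which every system of degree

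$$\Delta\le\frac{q}{4p(L+1)}\tag{3}$$

has a trap.

*Step 1: Hash functions.* For $\ell\in[L]$, let $A_\ell=\{0,\dots,q-1\}^\ell$. For $z\in\{0,\dots,q-1\}$ and $a\in A_\ell$, define the integer

$$h_z(a)=\sum_{i\le\ell}a_i\,(z^{i-1}\bmod q),$$

where $0^0=1$. It takes at most $Lq^2$ values. Distinct $a,a'\in A_\ell$ satisfy $h_z(a)=h_z(a')$ for at most $L-1$ values of $z$, since each such $z$ is a root of a nonzero polynomial modulo $q$ of degree less than $L$.

We label each of the $m$ elements of $I=\mathbb Z_L^{p-1}$ with nonnegative integers $z,c_1,\dots,c_L$. Split $I$ into $q$ blocks of size $\lfloor m/q\rfloor$, one for each value of $z$, leaving fewer than $q$ elements over. For each $\ell$ and $c$, give the label $c_\ell=c$ to $\big\lfloor\lfloor m/q\rfloor\Pr_a(h_z(a)=c)\big\rfloor$ elements of block $z$, where $a$ is uniform in $A_\ell$. Set all remaining labels to zero.

For each $\ell$, at most $q+Lq^3\le2Lq^3\le m/(4p)$ elements are left over. Hence, for every set $E$ of pairs,

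$$\Pr_{\iota\in I}\big((z(\iota),c_\ell(\iota))\in E\big)\le\Pr_{z,\,a\in A_\ell}\big((z,h_z(a))\in E\big)+\frac1{4p},\tag{4}$$

where all choices are uniform.

Give each $t\in[L]^p$ the labels of $\iota(t)=(t_2-t_1,\dots,t_p-t_1)\bmod L$. For every $x$, the map $t\mapsto(t_x,\iota(t))$ is a bijection. So for uniform $t$, the element $\iota(t)$ is uniform and independent of $t_x$.

*Step 2: The MDP.* Consider the $2L$ functions $z(t)^{i-1}\bmod q$ and $c_i(t)$, $i\in[L]$. Call a product of two of them, possibly equal, a *feature*. There are at most $L(2L+1)$ features. For $a\in A_\ell$, expanding the square gives

$$g_a(t):=\big(h_{z(t)}(a)-c_\ell(t)\big)^2=\sum_\phi\gamma_a(\phi)\,\phi(t),$$

a linear combination of features whose coefficients do not depend on $t$.

Let $Y$ consist of main states $x\in[p]$, an auxiliary state $y_\phi$ for each feature, and one further auxiliary state $y_0$, to which we attach the function $\phi=0$. Then $|Y|\le p+2L^2+L+1\le d-1$. At a main state, list all $a\in A_\ell$, $\ell\in[L]$, and call $\ell$ the *level* of $a$. At an auxiliary state, list all $\tau\in[L]^p$. Each list has at most $L^{pL}\le N$ entries. Put

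$$f_{x,a}(u)=\ell+\varepsilon\sum_\phi\gamma_a(\phi)\big(u(y_\phi)-u(y_0)\big),$$

$$f_{y_\phi,\tau}(u)=\varepsilon\Big(\|\tau\|_2^2-2\sum_{x\in[p]}\tau_xu(x)+\eta\,\phi(\tau)\Big).$$

Choose $\eta>0$ so that $\eta\phi<1$ for all features. Then choose $\varepsilon>0$ so small that Lemma 3 applies and $\varepsilon^2\eta g_a<1$ for all $a$.

Fix $t$. Suppose that each main state $x$ plays some $a_x\in A_{t_x}$ with $g_{a_x}(t)=0$, and that every auxiliary state plays $t$. Substitution shows that

$$u^\pi(x)=t_x,\qquad u^\pi(y_\phi)=\varepsilon\big(\eta\phi(t)-\|t\|_2^2\big).$$

At an auxiliary state every $\tau\ne t$ is worse, because $\|\tau-t\|_2^2+\eta(\phi(\tau)-\phi(t))>0$. At a main state, an action $a$ of level $\ell$ has $f_{x,a}(u^\pi)=\ell+\varepsilon^2\eta g_a(t)$. Thus lower levels are improving, higher levels are worse, and actions of level $t_x$ with $g_a(t)>0$ are worse.

*Step 3: A trap.* Take a system satisfying (3), a main state $x$ and a level $\ell$. Call a pair $(z,c)$ *blocked* if there is an $a\in A_\ell$ with $h_z(a)=c$ such that $\mathcal N_x(a)$ contains no action of lower level and no other $a'\in A_\ell$ with $h_z(a')=c$.

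The lower levels contain at most $2q^{\ell-1}$ actions, each lying in at most $\Delta$ neighborhoods. So a uniform $a\in A_\ell$ has a neighbor of lower level with probability at most $2\Delta/q$. For uniform $z$, it has the same hash value as another neighbor in $A_\ell$ with probability at most $\Delta(L-1)/q$. By (3), the pair $(z,h_z(a))$ fails to be blocked with probability at most $1/(4p)$.

Now let $t$ be uniform. By (4) and the independence noted in Step 1, the pair $(z(t),c_{t_x}(t))$ fails to be blocked for state $x$ and level $t_x$ with probability at most $1/(2p)$. So for at least half of all $t$, it is blocked at every main state. Since $Z\ge2$ forces $L^p\ge4$, one such $t$ differs from $(1,\dots,1)$. Play the corresponding actions $a_x$ at the main states and $t$ at the auxiliary states. By Step 2, this policy is locally optimal but not optimal. ∎

### 5.3 The Thresholds

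**Corollary 2** *Let $N\to\infty$ and $d=d(N)$.*

1. *$\Delta^*(d,N)=N^{o(1)}$ if and only if $d=o(\log N)$.*
2. *$\Delta^*(d,N)=N^{1-o(1)}$ if and only if $d\ge(1-o(1))\log N$.*
3. *If $(\log N)^c\le d\le\log N$ for a fixed $c>0$, then, with constants depending only on $c$,*

$$\log\Delta^*(d,N)=\Theta\Big(d\log\frac{2\log N}{d}\Big).$$

**Proof:** For $d\le\log N$, put $\lambda=(\log N)/d$. Theorem 1 applies both with $L=\max\{2,\lfloor\lambda\rfloor\}$ and with $L=2$. These choices give, respectively,

$$\log\Delta^*\le2d+d\log(2\lambda)+O(\log\log N),\tag{5}$$

$$\log\Delta^*\le\tfrac12(\log N+d)+O(\log\log N).\tag{6}$$

For every $d$, Theorem 3 gives

$$\log\Delta^*\ge\min\{d,\log N\}-O(\log\log N).\tag{7}$$

Part 1 follows from (5) and (7), and part 2 from (6) and (7).

In part 3 we have $\log\log N=o(d)$. So (5) gives the upper bound, and (7) gives the lower bound when $\lambda<4$. When $\lambda\ge4$, take

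$$p=\lfloor d/2\rfloor,\qquad L=\Big\lfloor\min\big\{\sqrt\lambda,\sqrt{d/6}\big\}\Big\rfloor.$$

For large $N$ we have $L\ge2$, $p+3L^2\le d$ and $pL\log L\le d\lambda=\log N$, so Theorem 4 applies. Since $d\ge\lambda^c$ and $d\to\infty$, we also have $\log L=\Omega(\log\lambda)$. Hence $\log\Delta^*=\Omega(d\log\lambda)$. ∎

## 6 A One-Dimensional Example

The nearest neighbor heuristic is easiest to implement when the actions lie on a line. Corollary 1 gives every nondegenerate three-state MDP a good metric with polylogarithmic search range. The next result shows that reordering the actions cannot achieve this.

**Theorem 5** *For every integer $r\ge1$ there is a nondegenerate MDP with three states and $N=(3200r^5)^2$ actions with the following property. However the actions are ordered at each state, the system in which the neighbors of an action are those at most $r$ positions away has a trap.*

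**Proof:** Put $m=32r^2$ and $q=100r^3$. At each state of $Y=\{1,2\}$, list the triples $(i,c,e)\in[m]\times[mq]\times[q]$, and call $i$ the level. Each level has $M=mq^2$ actions, and $N=mM$. Choose distinct numbers $\theta(c,e)\in[0,1/2)$. With $x'$ denoting the other state of $Y$, put

$$f_{x,(i,c,e)}(u)=i+\varepsilon\big(c+e\,u(x')+\theta(c,e)\big).$$

Let $\prec_j$ order the actions first by level, then by $g_j=c+je$, and then by $\theta$. If $x'$ plays an action of level $j$, then $u^\pi(x')=j+O(\varepsilon)$. For small $\varepsilon$, Lemma 3 therefore gives an MDP in which the improving actions at $x$ are exactly those preceding the current one in $\prec_j$.

Suppose that some orderings have no trap. We argue at state 1; the same argument applies at state 2.

*Step 1: Leading levels.* Let $a$ be a local minimum of $\prec_1$, of level $i$. Let $b$ be the $\prec_i$-least action at state 2, which has level 1. Then $(a,b)$ is locally optimal, hence optimal, so $a$ is the $\prec_1$-least action. It follows that every action is joined to this least action by a $\prec_1$-decreasing path with steps of at most $r$ positions.

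On the longer side of the least action, form consecutive blocks of $r$ positions, numbered outward. There are at least $N/(4r)$ blocks. A path cannot jump over a block, so the minimum level in a block is nondecreasing in the block number. Each level is thus the minimum on a run of at most $M$ consecutive blocks.

Call a level *leading* if its run has at least $M/(8r)$ blocks. The other levels account for at most $N/(8r)$ blocks, so there are at least $N/(8rM)=4r$ leading levels. Choose $3r$ of them, all different from 1.

*Step 2: Local minima.* We claim that, for a leading level $i$, at most $r$ of the orders $\prec_j$ have no local minimum of level $i$.

Suppose that $r+1$ orders have none. For each of them, consider the least action of each block in the run of $i$. These actions have level $i$. No interior term of this sequence precedes both adjacent terms, since it would be a local minimum. So the sequence first increases and then decreases.

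In each block, two of the $r+1$ orders have the same least action. There are at most $r^2$ pairs of orders, so some pair $j\ne j'$ has the same least action in at least $M/(8r^3)=12.5\,mq$ blocks. These common actions split into three sequences, each monotone in both $\prec_j$ and $\prec_{j'}$.

Along each such sequence, $g_j$ and $g_{j'}$ are weakly monotone with values in $[2mq]$. The pair $(g_j,g_{j'})$ determines an action of level $i$, so each sequence has at most $4mq$ terms. The total is at most $12mq$, a contradiction.

*Step 3: A trap.* There are $9r^2$ pairs $(i,j)$ of chosen levels at states 1 and 2. By Step 2, all but at most $6r^2$ of them have both a local minimum of $\prec_j$ of level $i$ at state 1 and a local minimum of $\prec_i$ of level $j$ at state 2. Two such actions form a locally optimal policy, which is not optimal because $i\ne1$. ∎

**Remark 7:** For distinct points of the real line, the $r$ closest actions lie within $r$ positions. Shrinking neighborhoods preserves traps, so Theorem 5 covers every embedding of the actions in $\mathbb R$.

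## 7 Conclusions and Future Work

For nondegenerate MDPs, good metrics of degree $N^{o(1)}$ always exist precisely when the number of states is small compared with $\log N$. With a fixed number of states, such a metric lets the nearest neighbor heuristic of ERPS solve the problem in polylogarithmically many expected iterations. From about $\log N$ states on, a good metric may have to make an optimal action a neighbor of a fraction $1/(2\log N)$ of all actions.

Our bounds do not meet when $d$ is fixed. Theorem 4 then gives degree $d^{\Omega(d)}$ for large $d$ and $N$, while Corollary 1 gives $O((\log N)^{d+2})$. We do not know whether $\Delta^*(d,N)$ stays bounded as $N$ grows. Nor have we tried to optimize the exponent $1/10$ in Theorem 5.

The main practical question is whether a good metric can be learned. Figure 1 needs the frequencies with which actions occur in policies that are not yet served. It is natural to try estimating these from the populations that ERPS itself generates.
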